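# A Short Proof of the Regret Bound for Adaptive Prices and Promotions in Choice-Based Demand Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a retailer who sets prices and promotions for $K$ products by Thompson sampling, under multinomial logit demand with unknown parameters. Jain, Li, Loghmani, Mason and Yoganarasimhan (2024) bound the Bayesian regret of this policy by $\widetilde O(SuK\sqrt{\kappa T})$, and by $\widetilde O(SudK\sqrt{\kappa T})$ when customers have $d$ features. We give one elementary, self-contained proof of both bounds. It uses no maximum likelihood estimator, concentration inequality, confidence set or elliptical potential lemma. Its main step compares the algorithm's posterior draw with several unused draws through a three-line inequality for projections. The proof gives explicit constants, replaces $d$ by $\sqrt d$, and moves the parameter radius $S$ inside a logarithm. A small modification removes $\kappa$ at a polynomial cost.

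**Keywords:** Multinomial logit, pricing, promotions, Thompson sampling, Bayesian regret

## 1 Introduction

A retailer who manages a product category must decide what to charge for each item and which items to feature. When demand is unknown, each decision is also an experiment, and a poor experiment costs profit. Thompson sampling offers a convenient rule: draw a demand model from the current posterior and act as if it were correct.

Jain et al. (2024) develop this rule for multinomial logit demand. Their main result is that the expected profit lost over $T$ customers is $\widetilde O(SuK\sqrt{\kappa T})$. Here $S$ bounds the demand parameters, $u$ is the highest price, and $\kappa$ measures how flat demand can be. A second proof extends the result to customers with features.

Their argument has five components:

1. a confidence set around a regularized maximum likelihood estimate, imported from Agrawal et al. (2020) and resting on the martingale inequality of Faury et al. (2020);
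2. a decomposition of regret through an optimistic profit function;
3. a mean value estimate for profit;
4. a comparison between a curvature matrix and the design matrix;
5. the elliptical potential lemma.

In this paper, we prove the same guarantees directly. Imagine that the retailer draws $N$ models from the posterior and acts on the first. For a given customer, a model is described by only $3K$ numbers. When $N$ is much larger than $3K$, the first draw can therefore seldom be far from the truth, at any action, unless the other draws are collectively off as well. The other draws played no part in choosing the action, so their errors are bounded by what the customer's purchase reveals. This gives

$$\text{regret in one round}\;\le\; u\Big(\frac{3K}{N}+48\kappa(N-1)\times\text{information gained in that round}\Big).$$

Total information grows only logarithmically in $T$. Summing over rounds and choosing $N$ finishes the proof.

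In summary, our main contribution is the proof in Appendix B, which treats the settings with and without features together and relies on no outside result. We also give a short proof that optimal promotions are corner solutions, and a regret bound without $\kappa$. The main proof needs neither of these.

## 2 Related Literature

Our work connects two lines of research on Thompson sampling.

### 2.1 Confidence Sets for Choice Models

Russo and Van Roy (2014) observed that the true and sampled parameters have the same law given the history, and used this to turn confidence bounds into Bayesian regret bounds. Oh and Iyengar (2019) take this route for multinomial logit assortments, as do Jain et al. (2024) for prices and promotions. Zhang et al. (2026) develop sharper confidence regions for joint assortment and pricing, and give a Thompson sampling bound whose leading term is free of $\kappa$. From this literature we keep only the equality in law.

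### 2.2 Information-Theoretic Analyses

Charging regret to information is due to Russo and Van Roy (2016). The work closest to ours is Neu et al. (2022), who measure information about the parameter and link this to the decoupling method of Zhang (2022). Our bound on total information is their telescoping and covering argument, written out for our model. Hellinger distance plays a similar intermediate role in Foster et al. (2021).

The short arguments in this line cover finitely many actions, linear rewards (see also Hamidi and Bayati, 2021), or scalar link functions with slope bounded below (Dong and Van Roy, 2018). They do not directly cover our model. Prices are continuous, and the constant $\kappa$ of Jain et al. does not control the no-purchase option. For example, if two products both have utility $s\ge0$, their shares lie in $[1/3,1/2]$, which is consistent with $\kappa=9/2$. Yet purchases say almost nothing about $s$ when it is large. Squared errors in utility thus cannot be bounded by a multiple of information that depends only on $\kappa$.

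We handle this by capping errors at one, and Lemma 1 decouples the capped errors. Averaging the diagonal of a projection over exchangeable samples is a familiar device in regression (e.g., Forster and Warmuth, 2002). Dong et al. (2019) and Bakhtiari et al. (2025) also analyze Thompson sampling by comparing finite families of hypotheses, using other tools. We have not seen the capped inequality, or its application to choice models, elsewhere.

## 3 Choice-Based Demand Model

### 3.1 Problem Formulation

We use the linear contextual model of Jain et al. (2024). The model without features is the case $d=1$, $\mathbf c_t=1$.

In round $t$, a customer arrives with features $\mathbf c_t\in\mathcal C\subseteq[-1,1]^d$, which may depend on the past in any way. The firm picks an action $a_t=(\mathbf p_t,\mathbf x_t)$. Prices lie in $[\ell,u]^K$ with $\ell\ge0$, and promotions lie in a compact set $\mathcal X\subseteq[-B,B]^K$.

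The parameter $\theta=(\alpha_i,\beta_i,\gamma_i)_{i=1}^K\in\mathbb R^{3dK}$ is drawn from an arbitrary prior $\Pi_0$ with $\|\theta\|\le S$ almost surely. Product $i$ has mean utility

$$z_i(\theta,a,\mathbf c)=\langle\alpha_i,\mathbf c\rangle-\langle\beta_i,\mathbf c\rangle p_i+\langle\gamma_i,\mathbf c\rangle x_i,$$

and the no-purchase option has $z_0=0$. Define

$$\mu_i(\theta,a,\mathbf c)=\frac{e^{z_i}}{\sum_{j=0}^Ke^{z_j}},\qquad 0\le i\le K.$$

Let $\mathcal H_t$ consist of $\mathbf c_t$ and all earlier features, actions and choices. Given $(\theta,\mathcal H_t,a_t)$, the customer chooses $I_t=i$ with probability $\mu_i(\theta,a_t,\mathbf c_t)$. With marginal costs $m_i$ and margins $r_i=p_i-m_i$, expected profit is

$$R_\theta(a,\mathbf c)=\sum_{j=1}^Kr_j\mu_j=\frac{\sum_{j=1}^K r_je^{z_j}}{1+\sum_{j=1}^K e^{z_j}}. \tag{1}$$

As in Jain et al., demand slopes downward, so $\langle\beta_i,\mathbf c\rangle\ge0$. We also take $0\le m_i\le u$. Then *every optimal action has $0\le r_j\le u$ for all $j$.* Indeed, if some prices are below cost, raise them all to cost. The numerator in (1) strictly increases and becomes nonnegative, while the denominator does not increase.

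Our bounds on costs and features are implicit in their analysis. They assume that the unconstrained optimal prices lie in $[\ell,u]$, which forces $m_i\le u$ by the argument just given. Their use of the elliptical potential lemma normalizes $\|\mathbf c_t\|_2\le1$.

### 3.2 Firm's Goal

Fix a measurable maximizer $a^*(\theta,\mathbf c)$ of $R_\theta(\cdot,\mathbf c)$. The firm seeks a small Bayesian regret,

$$\mathrm{Reg}_T^B=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\mathbb E\big[R_\theta(a^*(\theta,\mathbf c_t),\mathbf c_t)-R_\theta(a_t,\mathbf c_t)\big].$$

## 4 Solution Concept

We first describe the best promotion when demand is known, and then turn to learning.

### 4.1 Characterizing the Optimal Promotion

**Theorem 1** (after Theorem 1 of Jain et al., 2024). *Fix $\theta,\mathbf c,\mathbf p$ with $\langle\gamma_i,\mathbf c\rangle>0$ for all $i$, and write $R(\mathbf x)$ for the profit. Suppose that $\max_{\mathcal X}R>0$. Then $R$ has no critical point, and:*

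1. *if $\mathcal X=[0,B]^K$, some maximizer lies in $\{0,B\}^K$;*
2. *if $\mathcal X=\{\mathbf x\ge0:\sum_ix_i=B\}$, every maximizer puts the whole budget on one product.*

Proof: See Appendix A.

The firm therefore needs to examine only finitely many promotions. Positive profit is used tacitly in the original proof and cannot be dropped: if $K=2$, $r_1=r_2=-1$ and $z_i=x_i$, an even split of the budget is best.

### 4.2 Thompson Sampling for Prices and Promotions

> **Algorithm 1** (Jain et al., 2024). For $t=1,\dots,T$:
>
> 1. Observe $\mathbf c_t$, and let $\Pi_t$ be the law of $\theta$ given $\mathcal H_t$.
> 2. Draw $\widetilde\theta_t\sim\Pi_t$ using fresh randomness.
> 3. Play $a_t=a^*(\widetilde\theta_t,\mathbf c_t)$ and observe $I_t$.

Like the original guarantees, ours concern exact posterior sampling.

### 4.3 Theoretical Guarantees

Following Jain et al., let

$$\kappa=\sup\frac1{\mu_j(1-\mu_j)},$$

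where the supremum runs over products $1\le j\le K$, parameters in the support of $\Pi_0$, actions and features. We use only that $\kappa\ge4$ and that $\mu_j\ge1/\kappa$ for $j\ge1$. No lower bound on $\mu_0$ is needed. Put

$$n=\lceil4Sd(1+u+B)T\rceil,\qquad\Lambda=1+3dK\log n.$$

**Theorem 2** (main theorem). *For every prior and every process of customer features in Section 3, Algorithm 1 satisfies*

$$\mathrm{Reg}_T^B\le24\,u\sqrt{\kappa KT\Lambda}.$$

*In particular, for $S\ge1$,*

$$\mathrm{Reg}_T^B\le48\,uK\sqrt{d\,\kappa T\log\big(5Sd(1+u+B)T\big)}. \tag{2}$$

Proof: See Appendix B.

**Remark.** Theorems 2 and 3 of Jain et al. abbreviate full statements in their appendix, which carry logarithmic factors. With $W=T(u^2+B^2+1)$, their Corollary 1 and Theorem 5 give bounds of order

$$SuK\sqrt{\kappa T}\,\log(KW)\qquad\text{and}\qquad SudK\log(dKT/\delta)\sqrt{\kappa T\log(3\kappa+W)}.$$

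The factor $S$ there stands for the factor $1+2S$ in their confidence radius, so it is read as $S\ge1$. Since $\log(SX)\le S\log X$ for $X\ge e$, inequality (2) implies both bounds for $T\ge2$, with no failure probability $\delta$.

Their Theorem 4 is the first bound before a regularization parameter $\lambda$ is tuned. For every $\lambda\ge1$, its right side is at least

$$Su\Big(\sqrt\lambda+\frac K{\sqrt\lambda}\Big)\sqrt{\kappa KT\log\frac{\lambda+W}{\lambda^{1/K}}}\;\ge\;SuK\sqrt{\kappa T\log(1+W)},$$

so (2) implies it too. To check the last inequality for $K\ge2$, use $\sqrt\lambda+K/\sqrt\lambda\ge2\sqrt K$ and $\lambda^{1/K}\le\sqrt{\lambda+W}$. For $K=1$, use $\lambda\log(1+W/\lambda)\ge\log(1+W)$.

Jain et al. also ask whether $\kappa$ can be removed from the guarantee. A variation of the same proof does so.

**Proposition 1.** *Let $M\ge1$ bound $|\langle\alpha_i,\mathbf c\rangle|$, $u|\langle\beta_i,\mathbf c\rangle|$ and $B|\langle\gamma_i,\mathbf c\rangle|$ for all products, all features and all parameters in the support of $\Pi_0$. Then, for an absolute constant $C$, Algorithm 1 satisfies*

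$$\mathrm{Reg}_T^B\le C\,uKM^3\sqrt{T\Lambda}.$$

Proof: See Appendix C.

This bound is polynomial in $M$, whereas $\kappa$ can be exponential in $M$.

## 5 Conclusion

The regret guarantee for Thompson sampling over prices and promotions follows from two observations. The draw that the firm acts on is exchangeable with draws that it ignores, and customers' choices carry only logarithmically much information about the parameter. This explanation is shorter than the analysis by confidence sets and gives a sharper bound. We have not optimized the powers of $K$ and $M$. Approximate posterior sampling and nonlinear dependence on features remain outside the analysis.

## References

P. Agrawal, T. Tulabandhula, and V. Avadhanula. A tractable online learning algorithm for the multinomial logit contextual bandit. arXiv:2011.14033, 2020.

A. Bakhtiari, T. Lattimore, and C. Szepesvári. Thompson sampling for bandit convex optimisation. In *Conference on Learning Theory*, PMLR 291:231–263, 2025.

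W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. In *Advances in Neural Information Processing Systems*, 2018.

S. Dong, T. Ma, and B. Van Roy. On the performance of Thompson sampling on logistic bandits. In *Conference on Learning Theory*, 2019.

L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. In *International Conference on Machine Learning*, 2020.

J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64(1):76–102, 2002.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

N. Hamidi and M. Bayati. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987, 2021.

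L. Jain, Z. Li, E. Loghmani, B. Mason, and H. Yoganarasimhan. Effective adaptive exploration of prices and promotions in choice-based demand models. *Marketing Science*, 2024. doi:10.1287/mksc.2023.0322. Theorem numbers refer to the manuscript of January 16, 2024.

G. Neu, J. Olkhovskaya, M. Papini, and L. Schwartz. Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. In *Advances in Neural Information Processing Systems*, 2022.

M. Oh and G. Iyengar. Thompson sampling for multinomial logit contextual bandits. In *Advances in Neural Information Processing Systems*, 2019.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4):1221–1243, 2014.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

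T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4(2), 2022.

Y. Zhang, Y. Han, H. Shan, J. Blanchet, and Z. Zhou. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008, 2026.

# Appendix

## A Proof of Theorem 1

Let $\rho=\max_{\mathcal X}R>0$. Clearing the denominator, as in Dinkelbach (1967), define

$$F(\mathbf x)=\Big(1+\sum_{i=1}^Ke^{z_i}\Big)\big(R(\mathbf x)-\rho\big)=\sum_{i=1}^K(r_i-\rho)e^{z_i}-\rho .$$

Then $\max_{\mathcal X}F=0$, and $F$ and $R$ have the same maximizers. Each $e^{z_i}$ is a strictly increasing, strictly convex function of $x_i$ alone. The set $J=\{i:r_i>\rho\}$ is nonempty, since otherwise $F\le-\rho$.

On the box, $F$ is maximized by taking $x_i=B$ on $J$ and $x_i=0$ elsewhere. On the simplex, moving budget from outside $J$ into $J$ strictly increases $F$. Every maximizer thus lies on the face supported on $J$. There $F$ is strictly convex, so the maximizer is a vertex.

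Finally, $\partial R/\partial x_i=\langle\gamma_i,\mathbf c\rangle\mu_i(r_i-R)$. At a critical point every $r_i$ equals $R$, so $R=(1-\mu_0)R$ by (1). Hence all $r_i=0$, contradicting $\rho>0$. $\square$

## B Proof of Theorem 2

Write $\tau(s)=\min\{1,|s|\}$. For all real $s,s'$,

$$1-e^{-s}\le\tau(s),\qquad\tau(s-s')^2\le2\tau(s)^2+2\tau(s')^2,\qquad\tau(s)\le3|e^{s/2}-1|. \tag{A1}$$

The first uses $e^{-s}\ge1-s$, and the second uses $\tau(s-s')\le\tau(s)+\tau(s')$. The third follows from $|e^{s/2}-1|\ge1-e^{-\tau(s)/2}\ge\tau(s)/(2+\tau(s))$.

**Lemma 1.** *Let $P$ be the orthogonal projection onto a subspace $V\subseteq\mathbb R^N$. Every $y\in V$ satisfies*

$$\tau(y_1)\le P_{11}+\sum_{k=2}^N\tau(y_k)^2.$$

*Proof.* We may assume $|y_k|<1$ for all $k\ge2$, since otherwise the right side is at least one. Dividing $y$ by $\max\{1,|y_1|\}$ preserves the left side and does not increase the right, so we may also assume $|y_1|\le1$. Since $\|P\mathbf e_1\|^2=P_{11}$,

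$$2|y_1|=2|\langle P\mathbf e_1,y\rangle|\le P_{11}+\|y\|^2\le P_{11}+|y_1|+\sum_{k=2}^Ny_k^2.\qquad\square$$

**Extra posterior draws:** Fix a round $t$ and an integer $N\ge1$. Put $\theta^0=\theta$ and $\theta^1=\widetilde\theta_t$. For the analysis only, draw $\theta^2,\dots,\theta^N$ afresh from $\Pi_t$. Given $\mathcal H_t$, the vectors $\theta^0,\dots,\theta^N$ are i.i.d.

Evaluate all of them at the action actually played. That is, let $\mu^k_i=\mu_i(\theta^k,a_t,\mathbf c_t)$, and define the errors in log-odds

$$y^{ij}_k=\log\frac{\mu^k_j}{\mu^k_i}-\log\frac{\mu^0_j}{\mu^0_i}=(z_j-z_i)(\theta^k-\theta^0,a_t,\mathbf c_t).$$

Whatever the action is, each vector $y^{ij}=(y^{ij}_k)_{k=1}^N$ lies in the span $V\subseteq\mathbb R^N$ of the $3K$ vectors

$$\big(\langle\alpha_l^k-\alpha_l^0,\mathbf c_t\rangle\big)_{k},\quad\big(\langle\beta_l^k-\beta_l^0,\mathbf c_t\rangle\big)_{k},\quad\big(\langle\gamma_l^k-\gamma_l^0,\mathbf c_t\rangle\big)_{k},\qquad1\le l\le K. \tag{A2}$$

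Let $P$ be the orthogonal projection onto $V$. The vectors (A2) do not involve $a_t$, so permuting $\theta^1,\dots,\theta^N$ just permutes the diagonal entries of $P$. Therefore

$$\mathbb E P_{11}=\frac{\mathbb E\operatorname{tr}P}{N}\le\frac{3K}N. \tag{A3}$$

**Bounding the regret of one round:** Since $\theta^0$ and $\theta^1$ have the same law given $\mathcal H_t$, their optimal profits have the same mean. The action $a_t$ is optimal for $\theta^1$, so

$$\Delta_t=\mathbb E\sum_{j=1}^Kr_j(\mu_j^1-\mu_j^0),$$

where the margins $r_j$ of $a_t$ lie in $[0,u]$. By (A1),

$$\mu_j^1-\mu_j^0=\sum_{i=0}^K\big(\mu_i^0\mu_j^1-\mu_i^1\mu_j^0\big)=\sum_{i=0}^K\mu_i^0\mu_j^1\big(1-e^{-y_1^{ij}}\big)\le\sum_{i=0}^K\mu_i^0\mu_j^1\,\tau(y_1^{ij}).$$

Below, $\sum_{i,j}$ runs over $0\le i\le K$ and $1\le j\le K$. The weights $\mu_i^0\mu_j^1$ sum to at most one, so Lemma 1 and (A3) give

$$\frac{\Delta_t}u\le\mathbb E\sum_{i,j}\mu_i^0\mu_j^1\,\tau(y_1^{ij})\le\frac{3K}N+\sum_{k=2}^N\mathbb E\sum_{i,j}\mu_i^0\mu_j^1\,\tau(y_k^{ij})^2. \tag{A4}$$

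**Bounding the error of an unused draw:** Fix $k\ge2$ and let $w_i=\log(\mu_i^k/\mu_i^0)$, so that $y_k^{ij}=w_j-w_i$. For $j\ge1$ we have $\mu_j^1\le1\le\kappa\mu_j^0$. Using this, the last two parts of (A1), and $18(1+\kappa)\le24\kappa$, we get

$$\sum_{i,j}\mu_i^0\mu_j^1\,\tau(y_k^{ij})^2\le2(1+\kappa)\sum_{i=0}^K\mu_i^0\,\tau(w_i)^2\le24\kappa\,\big\|\sqrt{\mu^k}-\sqrt{\mu^0}\big\|^2, \tag{A5}$$

where square roots are taken coordinatewise.

Let $q_t$ be any strictly positive probability vector on $\{0,\dots,K\}$ determined by $(\mathcal H_t,a_t)$. We choose it in the next step. Given $(\mathcal H_t,a_t)$, the vectors $\sqrt{\mu^k}$ and $\sqrt{\mu^0}$ are i.i.d. Their mean squared distance is thus twice their variance, and

$$\mathbb E\big\|\sqrt{\mu^k}-\sqrt{\mu^0}\big\|^2\le2\,\mathbb E\big\|\sqrt{\mu^0}-\sqrt{q_t}\big\|^2\le2\,\mathbb E\sum_{i=0}^K\mu_i^0\log\frac{\mu_i^0}{q_{t,i}}=:2g_t. \tag{A6}$$

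The second inequality is $\log s\ge2(1-s^{-1/2})$, applied to each term. Combining (A4)–(A6),

$$\Delta_t\le u\Big(\frac{3K}N+48\kappa(N-1)g_t\Big). \tag{A7}$$

**Bounding the total information:** Define

$$L_t(\vartheta)=\prod_{s=1}^t\mu_{I_s}(\vartheta,a_s,\mathbf c_s),\qquad Z_t=\int L_t\,d\Pi_0,$$

with $L_0=Z_0=1$, and choose

$$q_{t,i}=\frac1{Z_{t-1}}\int\mu_i(\vartheta,a_t,\mathbf c_t)\,L_{t-1}(\vartheta)\,\Pi_0(d\vartheta).$$

Then $q_{t,I_t}=Z_t/Z_{t-1}$. Since $I_t$ has law $\mu^0$ given $(\theta,\mathcal H_t,a_t)$, we have $g_t=\mathbb E\log(\mu^0_{I_t}/q_{t,I_t})$. The sum therefore telescopes:

$$\sum_{t=1}^Tg_t=\mathbb E\log\frac{L_T(\theta)}{Z_T}.$$

Partition $[-S,S]^{3dK}$ into $n^{3dK}$ cubes of side $2S/n$. Within a cube, each utility varies by at most $(2S/n)\,d(1+u+B)\le1/(2T)$. Each $\log\mu_i$ then varies by at most $1/T$, and $\log L_T$ by at most one. If $Q$ is the cube containing $\theta$, it follows that $Z_T\ge e^{-1}\Pi_0(Q)L_T(\theta)$. By Jensen's inequality,

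$$\sum_{t=1}^Tg_t\le1+\sum_{Q:\,\Pi_0(Q)>0}\Pi_0(Q)\log\frac1{\Pi_0(Q)}\le1+3dK\log n=\Lambda. \tag{A8}$$

**Choosing $N$:** Sum (A7) over $t$, apply (A8), and take $N=\big\lceil\sqrt{KT/(16\kappa\Lambda)}\,\big\rceil$. This gives

$$\mathrm{Reg}_T^B\le u\Big(\frac{3KT}N+48\kappa(N-1)\Lambda\Big)\le24\,u\sqrt{\kappa KT\Lambda}.$$

If $S\ge1$, then $4\le n\le5Sd(1+u+B)T$ and $\Lambda\le4dK\log n$, which yields (2). $\square$

## C Proof of Proposition 1

We keep the notation of Appendix B, where $\kappa$ entered only through (A5). We avoid that step by comparing the first draw only with draws that resemble it.

**Grouping the draws:** Fix a pair $(i,j)$, and set $\alpha_0=\beta_0=\gamma_0=0$. The *type* of draw $k$ is the list of integer parts of the six numbers

$$\langle\alpha_l^k,\mathbf c_t\rangle,\quad u\langle\beta_l^k,\mathbf c_t\rangle,\quad B\langle\gamma_l^k,\mathbf c_t\rangle,\qquad l=i,j.$$

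There are at most $(4M)^6$ types. Write $k\sim_{ij}1$ if draws $k$ and $1$ have the same type.

For each type, take the at most six vectors (A2) with $l\in\{i,j\}$ and zero out the coordinates belonging to other types. Let $V^{ij}$ be the span of all the resulting vectors. It has dimension at most $6(4M)^6$, and it contains $(y_k^{ij}\mathbf 1\{k\sim_{ij}1\})_k$. Its construction is symmetric in $\theta^1,\dots,\theta^N$, so the argument for (A3) applies to it. Applying Lemma 1 to each of the $K(K+1)$ spaces in the middle expression of (A4) gives

$$\frac{\Delta_t}u\le\frac{6K(K+1)(4M)^6}N+\sum_{k=2}^N\mathbb E\sum_{i,j:\;k\sim_{ij}1}\mu_i^0\mu_j^1\,\tau(y_k^{ij})^2. \tag{A9}$$

**Replacing (A5):** Fix $k\ge2$. If $k\sim_{ij}1$, then $|y_1^{ij}-y_k^{ij}|\le6$, and so $\mu_i^k\mu_j^1\le e^6\mu_i^1\mu_j^k$. Put $D_i=\big(\sqrt{\mu_i^k}-\sqrt{\mu_i^0}\big)^2$. Then $\mu_i^0\le2D_i+2\mu_i^k$, and (A1) with $s=-w_i$ gives $\mu_i^k\tau(w_i)^2\le9D_i$. Hence

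$$\mu_i^0\mu_j^1\,\tau(y_k^{ij})^2\le2\mu_j^1D_i+4\mu_i^k\mu_j^1\big(\tau(w_i)^2+\tau(w_j)^2\big)\le38\,\mu_j^1D_i+36e^6\mu_i^1D_j.$$

The inner sum in (A9) is therefore at most $(38+36e^6)\big\|\sqrt{\mu^k}-\sqrt{\mu^0}\big\|^2$. By (A6) and (A8), there is an absolute constant $C_0$ such that

$$\mathrm{Reg}_T^B\le C_0\,u\Big(\frac{K^2M^6T}N+(N-1)\Lambda\Big).$$

Taking $N=\big\lceil KM^3\sqrt{T/\Lambda}\,\big\rceil$ proves the proposition with $C=2C_0$. $\square$
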